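# Near-optimal Logical Theories in Near-linear Time: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable rule miners rank rules by a proxy, because the real loss of a theory is a sum over all candidate facts, most of which are absent from the data. We show that the proxy is unnecessary. For every database and every fixed pool of rules with acyclic bodies, we learn in near-linear time a weighted theory whose loss is within $\varepsilon$ per true fact of the optimum. This covers noisy-or, Łukasiewicz and squared-hinge soft-logic semantics, with no assumption on degrees or pattern frequencies.

We also determine how the cost depends on the semantics. Suppose that $h$ of the $n^k$ candidate facts of a $k$-ary predicate are true, and that the loss on a false fact vanishes as the $p$-th power of its score. Then
$$\tilde\Theta\Big((n^k/h)^{\max\{0,\,1-1/k-2/p\}}\Big)$$
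group-by counting queries are necessary and sufficient. On knowledge graphs, polylogarithmically many queries always suffice exactly when $p\le4$. Markov logic is the case $p=\infty$. The query lower bound is unconditional. For unrestricted algorithms, we give reductions from triangle detection and 3SUM.

## 1 Introduction

**Motivation.** Structure learning asks for the weighted rules that best predict a relation. A knowledge graph on $n$ entities has $n^2$ candidate facts per predicate, and a theory must be charged for every false one that it predicts. Even evaluating a single theory therefore seems to require far more than linear time.

**Limitations of SOTA.** SPECTRUM, by Feldstein, Phillips and Tsamoura [1], avoids this cost by replacing the loss with a count-based *utility*. Its guarantee concerns estimates of that utility. It assumes Zipfian pattern frequencies, and the explicit sample bound contains a factor $d_{\max}^{2D}$, for maximum degree $d_{\max}$ and mining depth $D$. Neither the greedy rule selection nor the predictive loss of the result is bounded. This leaves the central question open: *can a linear-time learner return a theory that is nearly as good as the best one, and under which semantics?*

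**Contributions.**

1. *Near-optimal theories.* We optimise the loss itself, over both rules and weights, in near-linear time on arbitrary databases (Thm. 5.1). Bodies may branch and may use predicates of any arity.
2. *One sample for all theories.* We compress the $n^k$ candidate facts, without listing them, into a weighted sample of polylogarithmic size. The sample is drawn before any weights are chosen (Thm. 5.2).
3. *A sharp threshold.* We prove a matching lower bound on the number of counting queries (Thm. 5.4). The cost becomes polynomial beyond $p=2k/(k-1)$. We also show that a near-linear learner for all semantics would detect triangles in near-linear time (Thm. 5.5).

## 2 Related Work

**Structure learning.** Motif-based learners [2], exhaustive miners [3] and neural methods [4] scale by restricting or guiding the search. Likelihood-based learners exist for noisy-or programs [5] and probabilistic soft logic (PSL) [6]. We know of no earlier learner that combines near-linear worst-case time with near-optimal loss for these models.

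**Learning over implicit data.** Regression over joins [7] treats each join tuple as an example. Our examples are head tuples, and their features are *counts* of join tuples. For a two-atom chain rule, these counts form a matrix product. Woodruff and Zhang [8] estimate entrywise $\ell_p$ norms of such products for $p\le2$. Amsel et al. [9] fit linear matrix families in Frobenius norm from matrix–vector products. Small weighted samples for losses like ours are known when the examples are listed explicitly [10].

**Techniques.** We use sign sketches [11], CountSketch [12] in Pagh's product form [13], and precision sampling [14]. Sampling each coordinate at its own dyadic rate comes from Dell, Lapinskas and Meeks [15]. The query lower bound follows the usual route from set disjointness to frequency moments [11]. The main new ingredient is an adaptive halving procedure, which goes beyond $p=2$ and handles all weight vectors at once. Its exponent $2k/(k-1)$ is conjugate to that of the Bohnenblust–Hille inequality [16].

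## 3 Preliminaries

**Rules and theories.** The target predicate $H$ has fixed arity $k\ge2$, and its arguments range over a set $V$ of $n\ge2$ constants. The database, including $V$, has size $m$. We call each $f\in V^k$ an *atom*. We set $y(f)=1$ if $H(f)$ is in the database, and $y(f)=0$ otherwise. There are $h\ge1$ true atoms.

We are given $K$ candidate Datalog rules with head $H$, each of size at most $L$. Let $d_j(f)$ count the groundings of rule $j$ that have head $f$ and a true body. Put $r=K+1$ and
$$\phi(f)=(1,d_1(f),\dots,d_K(f)).$$
A *theory* is a vector $w\in\mathbb R^r$, consisting of a bias and at most $M\geq 1$ nonzero rule weights. A semantics may additionally require $w\ge0$. The *score* of $f$ is $s_w(f)=w\cdot\phi(f)$.

**Example 3.1.** Take the rule $\mathrm{friends}(U,U')\wedge\mathrm{likes}(U',I)\to\mathrm{buys}(U,I)$. One user with $\Theta(m)$ friends and $\Theta(m)$ liked items makes it fire on $\Theta(m^2)$ atoms.

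**Passes.** A *pass* specifies a rule $j$, a position $i$, and functions $\chi_l:V\to\{-1,0,1\}$ for $l\ne i$. It returns the $n$ numbers
$$\sum_{f:\,f_i=x}d_j(f)\prod_{l\ne i}\chi_l(f_l),\qquad x\in V.$$
This is a counting query grouped by one head variable. For an acyclic body, dynamic programming on a join tree answers it in $\tilde O(m)$ time [17]. Throughout, $\tilde O$ hides factors polynomial in $K$, $L$, $\log m$, the loss bound $\kappa$ below, and the inverse accuracy. The exponents depend only on $k$ and $p$.

**Boxes.** A *box* is a product $X=X_1\times\dots\times X_k\subseteq V^k$. Given a position $i$, its *slice* $x$ is $\{f\in X:f_i=x\}$. We write $a_x$ for the restriction of a function $a$ to this slice.

## 4 Theory Loss

**Definition 4.1.** A **semantics** is a pair of functions $\ell_0,\ell_1$ from scores to $[0,\kappa]$, where $\kappa\ge1$ and $\inf\ell_0=0$. The **loss** of a theory is
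$$\mathcal L(w)=\sum_{f\in V^k}\ell_{y(f)}(s_w(f)).$$

Let $\mathrm{OPT}$ be the infimum over theories. Using the bias alone shows that $\mathrm{OPT}\le\kappa h$.

We assume that the losses can be tabulated. That is, for any accuracy $\xi$, we can compute in $\tilde O(1)$ time nonnegative rational step functions with
$$(1-\xi)\ell_y-\xi n^{-k}\le\bar\ell_y\le\ell_y .\tag{1}$$
This holds for all the examples below.

**Definition 4.2.** For $1\le p<\infty$, let $u(s)=\min(|s|,1)^p$. A semantics has **order** $p$ if $u/\kappa\le\ell_0\le\kappa u$. The case $p=\infty$ imposes no condition.

Intuitively, the higher the order, the more a single high-scoring false atom matters relative to many low-scoring ones.

| Model | Prediction | Loss | Order |
|---|---|---|---|
| Noisy-or over groundings | $1-e^{-s}$ | log-loss | $1$ |
| Łukasiewicz | $\min(s,1)$ | squared error | $2$ |
| Squared-hinge PSL, unit negative prior | $s/(1+s)$ | squared error | $2$ |
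| Log-logistic | $s^p/(1+s^p)$ | log-loss | $p$ |
| Truncated regression | $s$ | $u(y-s)$ | $p$ |
| Markov logic | $1/(1+e^{-s})$ | log-loss | $\infty$ |

*Table 1: Example semantics. The first four have $w\ge0$. Log-losses are capped at some $\kappa\ge4$, for instance $\kappa=\Theta(\log m)$.*

If $H$ occurs in no body, these are the models' exact predictions given the evidence. Otherwise they are one-step predictions from the observed database.

**Example 4.3.** Let an $n\times n$ score matrix have one entry $1$ and all other entries $\pm n^{-2/p}$. The large entry costs as much as all the others together. A pass with random signs buries it in noise of size $n^{1/2-2/p}$, which is bounded exactly when $p\le4$. In general, a large entry can also hide in an unusually noisy row and column, and we do not know $w$. The next section addresses both difficulties.

## 5 The Learner

**Objective.** Find a theory $\hat w$ with $\mathcal L(\hat w)\le\mathrm{OPT}+\varepsilon h$. We call such a theory *$\varepsilon$-optimal*. Define
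$$\theta=\max\{0,\,1-1/k-2/p\},\qquad B=(n^k/h)^\theta .$$

**Approach.** For $p<\infty$, the learner:

1. finds the atoms of a random box that stand out under some weight vector (Section 5.1);
2. weights them by their estimated probability of being found (Section 5.2);
3. optimises the theory on the resulting sample (Section 5.3).

The case $p=\infty$ is treated in App. B.5. The numerical parameters are in App. A.

**Shape of the rules.** Our pass bounds hold for all rules. Our time bounds require acyclic *bodies*, while the head may close a cycle. This includes chain rules and every SPECTRUM rule with a binary head.

### 5.1 Atom Mining

Let $\eta=1/(8r)$. An atom $f$ is *isolated* in a box $X\ni f$ if some $w\in\mathbb R^r$ satisfies
$$s_w(f)=1,\qquad\sum_{f'\in X\setminus\{f\}}|s_w(f')|^p\le\eta^p .$$
Alg. 1 finds isolated atoms without knowing $w$. Its estimates are implemented in Lemma B.1.

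**Algorithm 1: Peel$(X)$.** While $|X|>1$, choose a longest side $X_i$ and do the following.

1. Estimate $\Gamma=\sum_{f\in X}\phi(f)\phi(f)^\top$ by $\hat\Gamma$. Compute a rational basis that is orthogonal with respect to $\hat\Gamma$. Keep its vectors $v_c$ with $\nu_c:=v_c^\top\hat\Gamma v_c>0$, and let $a^c=v_c\cdot\phi$ on $X$.
2. Estimate $\lambda_x=\sum_c\|a^c_x\|_2^2/\nu_c$ for every slice $x$. Call the $\lceil|X_i|/2\rceil$ slices with the smallest estimates *light*.
3. On each light slice, compute sparse approximations $\hat a^c_x$ with entrywise error at most $\|a^c_x\|_2/\sqrt b$, where $b=\lceil64r|X|^\theta/\eta^2\rceil$.
4. Insert the nonzero vectors $\hat a(f)=(\hat a^c(f))_c$ into a list, one at a time. Whenever a linear dependence arises, delete a vector whose coefficient in it has the largest magnitude. Output the at most $r$ atoms whose vectors remain.
5. Remove the light slices from $X$.

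Finally, output the remaining atom, if there is one.

### 5.2 Atom Weighting

A *profile* is a vector $e\in\{0,\dots,\lfloor\log_2n\rfloor\}^k$, and $|e|=\sum_je_j$. The random box $X_e$ includes each constant in side $j$ independently with probability $\gamma2^{-e_j}$. The *planted* box $X_e^f$ additionally includes $f_j$ in side $j$, for every $j$. Peel returns nothing on boxes with more than $N^*$ atoms. Let
$$\pi_e(f)=\Pr[f\in\mathrm{Peel}(X_e^f)].$$

**Algorithm 2: Draw.**

1. For every profile $e$, compute $\Lambda_e=\mathrm{Peel}(X_e)$.
2. *Calibrate* each $f\in\bigcup_e\Lambda_e$: for every profile $e$, compute the empirical success rate $\hat\pi_e(f)$ in $R$ fresh planted trials. Let $e^*$ minimise $|e|$ subject to $\hat\pi_e(f)\ge1/3$, with a fixed tie-breaking rule.
3. If $e^*$ exists and $f\in\Lambda_{e^*}$, set $\omega(f)=2^{|e^*|}/(\gamma^k\hat\pi_{e^*}(f))$. All other weights are zero.

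A *summary* is the average of $\tilde O(1)$ independent draws.

### 5.3 Rule Optimisation

We keep the false atoms of a summary and add a uniform sample of true atoms with total weight $h$. Averaging $\tilde O(1)$ independent such samples gives the *training set*. Each of its feature vectors is computed exactly with $K$ passes. The learner returns a theory that minimises the weighted step loss on this set.

### 5.4 Theoretical Properties

All proofs are in App. B.

**Optimality.**

**Theorem 5.1.** *Fix $k\ge2$ and $p\in[1,\infty]$. For every database, rule pool and semantics of order $p$, an $\varepsilon$-optimal theory can be found with probability at least $2/3$ using $\tilde O(B)$ passes. If $p<\infty$ and the bodies are acyclic, the time is*
$$\tilde O(mB)+\big(KL\kappa\,\varepsilon^{-1}\log m\big)^{O(M)} .$$
*In particular, $B=1$ whenever $p\le2k/(k-1)$.*

**Model independence.** The summary depends on the semantics only through its order and the required accuracy.

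**Theorem 5.2.** *For $p<\infty$ and $\xi\in(0,1)$, a summary $\omega$ with $\tilde O(1)$ nonzero weights can be computed with $\tilde O(B)$ passes and $\tilde O(nB)$ further time. It satisfies $\mathbb E\,\omega(f)\le1+\xi$ for all $f$. Moreover, for every $w\in\mathbb R^r$ and every $F$ with $0\le F(f)\le u(s_w(f))$,*
$$\mathbb E\,\Big|\sum_f\omega(f)F(f)-\sum_fF(f)\Big|\le\xi\Big(h+\sum_fu(s_w(f))\Big).$$

Convexity removes the exponential search over $M$ rules. The following applies, for example, to maximum-likelihood noisy-or learning.

**Corollary 5.3.** *Let $p<\infty$ and $M=K$. Suppose that $\ell_y\le\ell_y^+$ for convex functions $\ell_y^+$, with total loss $\mathcal L^+$. Using $\tilde O(B)$ passes and $O(1/\varepsilon)$ convex programs of size $\tilde O(1)$, we obtain with probability at least $2/3$ a theory with $\mathcal L(\hat w)\le(1+\varepsilon)\inf_w\mathcal L^+(w)+\varepsilon h$.*

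**Tightness.** A semantics is *discriminating* if there are $s^*>0$ and $c\in(0,1)$ such that $\ell_1(s)\le\ell_1(s^*)+c$ implies $\ell_0(s)\ge c$. In words, no score suits both true and false atoms. Every entry of Table 1 has this property.

**Theorem 5.4.** *Fix a discriminating semantics of finite order $p>2k/(k-1)$, or Markov logic with $p=\infty$. Let $n^k/h$ exceed a sufficiently large constant. Suppose a learner accesses rule bodies only through passes and returns a $(c/2)$-optimal theory with probability $2/3$. Then it needs $\Omega(B/\log n)$ passes on some database of size $n^{O(k)}$, even for a single rule.*

**Unrestricted algorithms.**

**Theorem 5.5.** *Let $k=K=M=2$.*

*(a) Consider Markov logic with $\kappa=4$ and the rules $E(X,Z)\wedge E(Z,Y)\to H(X,Y)$ and $E(X,Y)\to H(X,Y)$. Triangle detection in $m$-edge graphs reduces in linear time to finding a $\frac12$-optimal theory.*

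*(b) Consider truncated regression with $p>4$. Suppose that, for chain rules of every fixed length, a $3^{-p}$-optimal theory can be found in time $m^{1+o(1)}$. Then 3SUM on $N$ polynomially bounded integers can be solved in randomised time $O(N^{1+4/p+\delta})$ for every $\delta>0$.*

No near-linear algorithm for triangle detection is known. The quadratic 3SUM hypothesis has been refuted [18], and the best exponent we know of is about $1.92$ [19]. A near-linear learner for any $p\ge4.4$ would bring it below $1.91$.

## 6 Discussion

For acyclic bodies, high-degree entities do not prevent near-optimal learning in near-linear time. The number of passes is governed by the order of the semantics, and by the arity and density of the target relation.

The results have limits. The hidden polynomial factors are large, and we have not implemented the learner. A pool containing all rules of length $L$ is exponential in $L$. For recursive theories, we optimise one-step prediction rather than the joint likelihood. Finally, the threshold is exact for pass-based learners, while Thm. 5.5 gives only evidence of hardness for general algorithms.

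## A Notation

For an accuracy $\xi\le1/2$, Alg. 2 uses the following parameters.

| Symbol | Meaning |
|---|---|
| $J$ | number of profiles, $(1+\lfloor\log_2n\rfloor)^k$ |
| $T$ | number of *levels* $t\in\{1,\frac12,\frac14,\dots\}$ with $(2t)^p>\xi n^{-k}$ |
| $\zeta$ | $\xi/(2^pTJ)$ |
| $\gamma$ | $\zeta\eta^p/(8\cdot3^k)$, rounded down to a power of two |
| $N^*$ | $8\cdot4^kn^k/(\zeta h)$ |
| $R$ | $\lceil18\,\xi^{-2}\ln(2J/\xi)\rceil$ |

The quantities $J,T,R,1/\zeta,1/\gamma$ are $\tilde O(1)$, and $(N^*)^\theta=\tilde O(B)$.

## B Proofs of the Theoretical Properties

### B.1 Completeness of Atom Mining

**Lemma B.1 (Sketches).** *Fix a box $X$, a position $i$, a known combination $a=v\cdot\phi$ on $X$, and $b\ge1$. Each of the following can be computed with failure probability at most $1/(12rk\log_2n)$, using $\tilde O(b)$ passes and $\tilde O(nb)$ further time:*

1. *a matrix $\hat\Gamma$ with $\frac12\Gamma\preceq\hat\Gamma\preceq2\Gamma$;*
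2. *every $\|a_x\|_2^2$, within a factor of $2$;*
3. *for every slice, an $\tilde O(b)$-sparse $\hat a_x$ with $\|\hat a_x-a_x\|_\infty\le\|a_x\|_2/\sqrt b$.*

*Proof.* A pass for $a$ is a linear combination of passes for the rules, together with an explicit term for the bias. Let $\sigma(f)=\prod_j\sigma_j(f_j)$, where the $\sigma_j(x)$ are independent uniform signs. The sum $Z=\sum_f\sigma(f)a(f)$ has $\mathbb EZ^2=\|a\|_2^2$. It has degree $k$ in the signs, so Bonami's lemma [20] gives $\mathbb EZ^4\le9^k\|a\|_2^4$.

(1) Let $z=\sum_{f\in X}\sigma(f)\phi(f)$. It lies in the range of $\Gamma$, and $\mathbb Ezz^\top=\Gamma$. In coordinates where $\Gamma$ is the identity on its range, $\mathbb E\|z\|_2^4\le9^kr^2$. The average of $N$ copies of $zz^\top$ therefore has mean squared Frobenius error at most $9^kr^2/N$. Apply Markov's inequality with $N=\tilde O(1)$.

(2) One pass for $a$ gives the analogue of $Z$ for every slice. Take a median of means of its squares.

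(3) Hash atoms by $\psi(f)=\sum_{j\ne i}\psi_j(f_j)$, with independent uniform $\psi_j:V\to\mathbb F_2^q$, and let $\sigma$ now omit position $i$. Distinct atoms of a slice collide with probability $2^{-q}$. Make $2^q$ passes with $\chi_j=\sigma_j(-1)^{\langle g,\psi_j\rangle}$ on $X_j$, for $g\in\mathbb F_2^q$. A Walsh–Hadamard transform then gives the signed sum of every bucket in every slice.

Encode atoms by $\beta=k\lceil\log_2n\rceil$ bits. Repeat the computation with each bit fixed to $0$ and to $1$. Each such restriction is again a box. Choose the least $q$ with $2^q\ge16b(2\beta+1)$.

Fix $f$ in a slice with $a_x\ne0$, and put $\tau=\|a_x\|_2/\sqrt b$. In each of the $2\beta+1$ sums for the bucket of $f$, the other atoms contribute noise with second moment at most $2^{-q}\|a_x\|_2^2$. With probability at least $3/4$, all these noises are below $\tau/2$ in magnitude. In that event, $\sigma(f)$ times the bucket sum estimates $a(f)$ within $\tau/2$. If also $|a(f)|\ge\tau$, comparing the magnitudes of the two sums for each bit spells out $f$.

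Repeat $\tilde O(1)$ times. Give each decoded atom of the slice its median estimate, and all other atoms zero. A union bound over all atoms proves the claim. ∎

**Lemma B.2 (Completeness).** *$\mathrm{Peel}(X)$ uses $\tilde O(|X|^\theta)$ passes and $\tilde O(n|X|^\theta)$ further time, and outputs $\tilde O(1)$ atoms of $X$. With probability at least $3/4$, it outputs every isolated atom.*

*Intuition.* Along a longest side, half of the slices have little noise. An isolated atom is either visible in one of them or survives into a box of half the size.

*Proof.* There are at most $k\log_2n$ rounds, which gives the resource bounds. With probability at least $3/4$, all calls to Lemma B.1 succeed. Assume that they do.

Let $f$ be isolated with witness $w$. It stays isolated for as long as it stays in the box, and it is output if it is the last atom. Otherwise, consider the round in which its slice is light. Let $X$ be the current box and $n_i=|X_i|\ge|X|^{1/k}$.

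Comparing the $\ell_2$ and $\ell_p$ norms on $X\setminus\{f\}$ gives $\|s_w\|_2^2\le2|X|^{\max(0,1-2/p)}$ on $X$. Hence
$$\|s_w\|_2^2/n_i\le2|X|^\theta.\tag{2}$$

The discarded basis vectors have score zero on $X$. Thus $s_w=\sum_c\alpha_ca^c$, where
$$\sum_c\alpha_c^2\nu_c=w^\top\hat\Gamma w\le2\|s_w\|_2^2 .$$
Since $\|a^c\|_2^2\le2\nu_c$, we have $\sum_x\lambda_x\le2r$. The estimates therefore sum to at most $4r$. A light slice has estimate at most $8r/n_i$, and so $\lambda_x\le16r/n_i$.

For any $f'$ in a light slice $x$, Cauchy–Schwarz and (2) give
$$|\alpha\cdot\hat a(f')-s_w(f')|^2\le\Big(\sum_c\alpha_c^2\nu_c\Big)\frac{\lambda_x}{b}\le\frac{64r|X|^\theta}{b}\le\eta^2 .$$
Therefore $\alpha\cdot\hat a(f)\ge1-\eta$, while $|\alpha\cdot\hat a(f')|\le2\eta$ for $f'\ne f$.

If Step 4 deleted $\hat a(f)$, that vector would be a combination of at most $r$ others with coefficients in $[-1,1]$. This would give $1-\eta\le2r\eta=1/4$, which is false. So $f$ is output. ∎

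### B.2 Isolation

Fix $w$. Write $u(f)=u(s_w(f))$ and $\mu=h+\sum_fu(f)$. The *mass* of a set of atoms is the sum of $u$ over it.

**Lemma B.3.** *Outside a set of mass at most $2\xi\mu$, every atom $f$ has a profile $e$ with*
$$\pi_e(f)\ge1/2,\qquad2^{|e|}u(f)\le2^p\mu .$$

*Proof.* *Classes.* For each level $t$, consider the atoms with $t\le\min(|s_w(f)|,1)<2t$. Atoms belonging to no level have total mass at most $\xi\le\xi\mu$. Discard them.

View each level set as a prefix tree of depth $k$. Split it according to the dyadic range of the number of children of the nodes at depth $k-1$. Split each part in the same way at depth $k-2$, and continue up to the root. Later splits keep whole subtrees, so they preserve the degrees already classified.

This gives at most $J$ classes per level. Each class $A$ has a profile $e$ such that every node at depth $j-1$ has at least $2^{e_j}$ and fewer than $2^{e_j+1}$ children. In particular,
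$$2^{|e|}\le|A|<2^{|e|+k}.$$
Since $|A|t^p\le\mu$, every $f\in A$ satisfies $2^{|e|}u(f)\le2^p\mu$.

*Interference.* For $f\in A$, the expected mass of $X_e^f\setminus\{f\}$ is
$$I(f)=\sum_{f'\ne f}u(f')\prod_{j:\,f'_j\ne f_j}\gamma2^{-e_j}.$$
Fix $f'$. Give a tree edge at depth $j$ weight $1$ if it is labelled $f'_j$, and weight $2^{-e_j}$ otherwise. The edges leaving any node have total weight at most $3$, so the products along all root-to-leaf paths sum to at most $3^k$. Every term with $f\ne f'$ also contains a factor $\gamma$. Hence
$$\sum_{f\in A}I(f)\le3^k\gamma\mu\le\zeta\eta^p\mu/8 .$$

If $|A|\le\zeta\mu/t^p$, discard the whole class. Otherwise discard its atoms with $I(f)>(\eta t)^p/8$, of which there are at most $\zeta\mu/t^p$. Either way, the class loses mass at most $2^p\zeta\mu$. The total over all classes is at most $\xi\mu$.

*Success probability.* Let $f$ be a remaining atom. With probability at least $7/8$, the mass of $X_e^f\setminus\{f\}$ is at most $(\eta t)^p<1$. None of those scores is then truncated by $u$. Since $|s_w(f)|\ge t$, the vector $w/s_w(f)$ shows that $f$ is isolated.

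The class of $f$ has more than $\zeta h$ atoms. As $2^{e_j}\le n$,
$$\mathbb E|X_e^f|\le\prod_j(1+n2^{-e_j})\le2^kn^k2^{-|e|}\le N^*/8 .$$
So, with probability at least $3/4$, the atom is isolated in a box of size at most $N^*$. Lemma B.2 gives $\pi_e(f)\ge9/16$. ∎

### B.3 Proof of Theorem 5.2

A draw calls Peel $\tilde O(1)$ times, on boxes of size at most $N^*$. This gives the resource bounds.

For the analysis, imagine that every atom is calibrated, independently of the lists $\Lambda_e$. Conditioned on containing $f$, the box $X_e$ has the law of $X_e^f$. Hence $\Pr[f\in\Lambda_e]=\gamma^k2^{-|e|}\pi_e(f)$. For one draw, it follows that
$$\mathbb E[\omega(f)\mid\text{calibration of }f]=\pi_{e^*}(f)/\hat\pi_{e^*}(f)\le3,\tag{3}$$
where the ratio is read as zero if $e^*$ does not exist.

Call a calibration *accurate* if all its estimates have error at most $\xi/6$. By Hoeffding's inequality, this has probability at least $1-\xi$. Write $\omega=\omega'+\omega''$, where $\omega'$ keeps the accurately calibrated atoms. By (3),
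$$\mathbb E\omega'(f)\le1+\xi,\qquad\mathbb E\omega''(f)\le3\xi .$$

Call $f$ *good* if it has a profile $e$ as in Lemma B.3. An accurate calibration of a good atom has $\hat\pi_e(f)\ge1/3$, so $e^*$ exists and $|e^*|\le|e|$. For good atoms, therefore,
$$\mathbb E\omega'(f)\ge(1-\xi)^2,\qquad\omega'(f)F(f)\le3\cdot2^p\gamma^{-k}\mu .$$

A draw has $\tilde O(1)$ nonzero weights. Thus $Z=\sum_{f\text{ good}}\omega'(f)F(f)$ always lies in $[0,C\mu]$, for some $C=\tilde O(1)$ independent of $w$. Its mean is within $2\xi\mu$ of $\sum_{f\text{ good}}F(f)$. Averaging $\lceil C^2/\xi^2\rceil$ draws reduces its standard deviation to at most $\xi\mu$.

The remaining terms are nonnegative and small. The weights $\omega''$ contribute at most $3\xi\mu$ in expectation. Atoms that are not good contribute at most $2\xi\mu$ to the true sum, and $O(\xi\mu)$ in expectation through $\omega'$. The expected absolute error is therefore $O(\xi\mu)$. Rescale $\xi$ by a constant. ∎

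### B.4 Proof of Theorem 5.1 for Finite $p$, and of Corollary 5.3

Let $\bar{\mathcal L}$ be the total loss under the step functions (1). Then $(1-\xi)\mathcal L-\xi\le\bar{\mathcal L}\le\mathcal L$.

*Loss vectors.* The *loss vector* of $w$ is $(\bar\ell_{y(f)}(s_w(f)))_f$. It is constant on each face of an arrangement of $\tilde O(n^k)$ hyperplanes in $\mathbb R^r$. The logarithm of the number of loss vectors is therefore $\tilde O(1)$.

*One sample.* Take a summary of accuracy $\xi/\kappa^2$ and $\lceil\kappa^2/\xi^2\rceil$ uniform true atoms. Let $Y_w\ge0$ be the resulting weighted step loss. Apply Thm. 5.2 to $F=(1-y)\bar\ell_0(s_w)/\kappa$, noting that $\sum_fu(s_w(f))\le h+\kappa\mathcal L(w)$. The estimate for the true atoms has standard deviation at most $\xi h$. Together,
$$\mathbb E|Y_w-\bar{\mathcal L}(w)|=O(\xi)\,(\bar{\mathcal L}(w)+h).\tag{4}$$

*All theories at once.* Let $\hat{\mathcal L}$ be the average of $\tilde O(\log(1/\delta))$ independent samples. The variable $\min(Y_w,\bar{\mathcal L}(w))$ lies in $[0,\bar{\mathcal L}(w)]$, and (4) bounds its mean from below. Hoeffding's inequality and a union bound over loss vectors show that, with probability at least $1-\delta$,
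$$\hat{\mathcal L}(w)\ge(1-O(\xi))\mathcal L(w)-O(\xi)h\quad\text{for all }w.\tag{5}$$

Fix a theory $w^*$ with $\mathcal L(w^*)\le\mathrm{OPT}+\xi h$. By (4), Markov's inequality and $\mathrm{OPT}\le\kappa h$, we have $\hat{\mathcal L}(w^*)\le\mathrm{OPT}+O(\xi\kappa)h$ with probability at least $0.9$. Take $\delta=0.1$, and let $\xi$ be a small constant times $\varepsilon/\kappa$. By (5), any theory minimising $\hat{\mathcal L}$ is then $\varepsilon$-optimal.

*Search.* For each choice of at most $M$ rules, $\hat{\mathcal L}$ is constant on the faces of an arrangement of $\tilde O(1)$ hyperplanes in dimension at most $M+1$. Add the coordinate hyperplanes to enforce any sign constraints. Inserting the hyperplanes one at a time and using linear programming gives a rational point in every face within the stated time. ∎

*Proof of Corollary 5.3.* Let $\hat{\mathcal L}^+\ge\hat{\mathcal L}$ be the convex loss on a training set. Fix $w^*$ within $\xi h$ of the infimum of $\mathcal L^+$. Since $\mathbb E\omega(f)\le1+\xi$, Markov's inequality gives
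$$\hat{\mathcal L}^+(w^*)\le(1+\xi)^2\mathcal L^+(w^*)$$
with probability at least $\xi/2$. Draw $O(1/\xi)$ training sets, with $\delta$ a small multiple of $\xi$. With probability at least $2/3$, all satisfy (5) and at least one satisfies this upper bound. Minimise $\hat{\mathcal L}^+$ on each set, and return the solution with the smallest value. Now apply (5), with $\xi$ a small multiple of $\varepsilon$. ∎

### B.5 Proof of Theorem 5.1 for $p=\infty$

Let $F$ be a loss vector divided by $\kappa$, so that $0\le F\le1$. For a prefix $g\in V^j$, let $S(g)$ be the sum of $F$ over the atoms extending $g$.

Draw independent standard exponentials $Z_{j,l}(x)$ for $j\le k$, $x\in V$ and $l\le R'$, where $R'$ is odd. For $g\in V^{j-1}$, the variable $\max_xS(gx)/Z_{j,l}(x)$ is distributed as $S(g)$ divided by a standard exponential. For some $R'=\tilde O(1)$, with probability at least $0.9$,
$$\ln2\cdot\operatorname*{median}_l\max_x\frac{S(gx)}{Z_{j,l}(x)}\in(1\pm\xi)S(g)$$
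holds for all prefixes and all loss vectors.

For a full atom and a tolerance $\tau>0$, put $\hat S(f,\tau)=F(f)$ if $\tau<1$, and zero otherwise. For $g\in V^{j-1}$, put
$$\hat S(g,\tau)=\ln2\cdot\operatorname*{median}_l\max_x\frac{\hat S(gx,\,\tau Z_{j,l}(x))}{Z_{j,l}(x)} .$$
Maxima and medians are monotone and commute with increasing affine maps. Downward induction therefore gives, for $g\in V^j$ and all $\tau>0$,
$$(1-\xi)^{k-j}S(g)-\tau\le\hat S(g,\tau)\le(1+\xi)^{k-j}S(g).$$
Minimising $\hat S(\varnothing,\xi h)$ over theories thus yields an $\varepsilon$-optimal theory when $\xi$ is a small constant times $\varepsilon/\kappa$.

For every theory, this estimate reads only atoms with $\prod_jZ_{j,l_j}(f_j)<1/(\xi h)$ for some $l_1,\dots,l_k$. Rounding up to powers of two covers these atoms by boxes
$$\prod_j\{x:Z_{j,l_j}(x)\le2^{a_j}\},\qquad\prod_j2^{a_j}\le\frac{2^k}{\xi h}.$$
With probability at least $0.99$, exponents $|a_j|=O(\log(nR'))$ suffice, which leaves $\tilde O(1)$ boxes. Each has expected size at most $2^kn^k/(\xi h)$. With probability at least $0.99$, their total size is $\tilde O(n^k/h)$. Abort otherwise.

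All features in a box $X$ can be read with $K|X|^{1-1/k}$ passes, by fixing every coordinate except that of a longest side. The total is $\tilde O(B)$. ∎

### B.6 Proof of Theorem 5.4

We use the following bound [21, 22]. Suppose that $t\ge2$ players hold subsets of a universe of size $U$. The sets are either pairwise disjoint, or share one common element and are otherwise disjoint. Distinguishing these cases with probability $2/3$ requires $\Omega(U/t)$ bits on a shared blackboard.

*The database.* Let $g=\lceil(2(\kappa+1)h/c)^{1/k}\rceil$. Choose disjoint groups $G_0,\dots,G_{n'}\subseteq V$ of size $g$, with $n'=\Theta((n^k/h)^{1/k})$. Place the $h$ true atoms in $G_0^k$. The universe consists of the $U=(n')^k$ blocks $G_{a_1}\times\dots\times G_{a_k}$ with all $a_j\ge1$.

The rule is $E(X_1,\dots,X_k,Z)\to H(X_1,\dots,X_k)$. Player $z$ contributes $E(f,z)$ for every true atom $f$ and for every atom in a block of its set. True atoms thus have count $t$. Pad the database to a fixed size with irrelevant facts. Let $\hat s$ be the score that the learnt theory gives to count $t$.

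*Disjoint sets.* False atoms have count at most $1$. For finite $p$, choose $t=\Theta((n^k/h)^{1/p})$ with $\kappa n^k(s^*/t)^p\le ch/2$. The theory $(0,s^*/t)$ shows that
$$\mathrm{OPT}\le h(\ell_1(s^*)+c/2).$$
For Markov logic, the same bound follows with $t=2$ and the theories $(s^*-2a,a)$ as $a\to\infty$. A $(c/2)$-optimal theory therefore has $\ell_1(\hat s)\le\ell_1(s^*)+c$, and hence $\ell_0(\hat s)\ge c$.

*A common element.* Now $g^k$ false atoms have count $t$. Thus $g^k\ell_0(\hat s)\le(\kappa+1)h$, which gives $\ell_0(\hat s)\le c/2$. So $\hat s$ distinguishes the two cases.

*Simulation.* Player 1 runs the learner. For each pass, it announces the position and the sum of each $\chi_j$ over each group. The answer is constant on each of $G_1,\dots,G_{n'}$, and is already known to player 1 elsewhere. Each player announces its $n'$ contributions. A pass thus costs $O(tn'\log n)$ bits, and the number of passes is
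$$\Omega\Big(\frac{(n')^{k-1}}{t^2\log n}\Big)=\Omega(B/\log n).\qquad∎$$

### B.7 Proof of Theorem 5.5

**(a)** Let $E$ contain seven disjoint copies of the input graph and seven isolated edges. On three new constants, add $E(x,z)$, $E(z,y)$ and $E(x,y)$. Make $(x,y)$ the only true atom. Its counts are $(1,1)$.

If there is no triangle, every false atom has counts $(0,1)$ or $(d,0)$ with $d\le n$. The scores $a(d_1+nd_2-n-\frac12)$ then have loss tending to zero as $a\to\infty$. The learnt theory has loss at most $1/2<\ln2$, so it gives the true atom a positive score.

If there is a triangle, seven false atoms have the same counts $(d,1)$ with $d\ge1$, and seven have counts $(0,1)$. The point $(1,1)$ is a convex combination of these two. A positive score there would force loss above $7\ln2>4.5\ge\mathrm{OPT}+1/2$. The sign of that score therefore decides the instance.

**(b)** 3SUM reduces, with polylogarithmic randomised overhead, to Convolution-3SUM [23]. There we are given arrays of polynomially bounded integers, and ask whether $a_i+b_j=c_{i+j}$ for some $0\le i,j<N$.

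*A matrix with a gap.* Choose an integer $Q=N^{O(1)}$ exceeding every $|a_i+b_j-c_{i+j}|$. Draw $t=\lceil N^{4/p+\delta}\rceil$ independent uniform $\beta_l\in\mathbb Z_Q$, and put
$$A_{ij}=\frac1t\sum_{l=1}^t\cos\frac{2\pi\beta_l(a_i+b_j-c_{i+j})}{Q}.$$
Solutions have $A_{ij}=1$. Every other entry has mean zero, so with high probability all other entries are $O(\sqrt{\log N/t})$ in magnitude. If there is no solution, then $\sum_{ij}|A_{ij}|^p=o(1)$.

*Encoding by two chain rules.* Each summand is the real part of a Hankel matrix multiplied on both sides by diagonal matrices. The Hankel matrix is a submatrix of $W\Delta W$, where $\Delta$ is diagonal and $W$ is a Fourier matrix of order $O(N)$. Choose this order to be $\rho^{\lceil1/\delta\rceil}\ge2N$, with $\rho=O(N^\delta)$.

The radix-$\rho$ FFT writes $W$ as a product of $\lceil1/\delta\rceil$ matrices with $\rho$ nonzeros per row. Placing the $t$ summands in parallel expresses $A$ as the real part of a product of $O(1/\delta)$ matrices. These have $O(tN^{1+\delta})$ nonzeros, each of modulus at most $1$.

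Replace complex entries by real $2\times2$ blocks, round them to $O_\delta(\log N)$ bits, and scale them to integers. Then replace each factor $Z=Z^+-Z^-$ by
$$\begin{pmatrix}Z^+&Z^-\\Z^-&Z^+\end{pmatrix}.$$
This gives two products $d_1,d_2$ of nonnegative integer matrices, and an integer $\tau=N^{O(1)}$, with $|(d_1-d_2)/\tau-A|\le N^{-3}$ entrywise.

Finally, replace each entry $\sum_lq_l\rho^l$, written in base $\rho$, by parallel layered graphs of equal constant depth. The $l$-th graph has one layer of size $q_l$ and $l$ layers of size $\rho$, separated and padded by singleton layers, with consecutive layers fully joined. Using separate predicates for the two products, $d_1$ and $d_2$ become the counts of two chain rules of constant length. The database has size $O(tN^{1+2\delta})$ and can be built in time near-linear in that size.

*The learning instance.* Let $C=\lceil2\cdot10^p\rceil$. On disjoint constants, take:

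- $C$ copies of this database;
- $C$ copies in which both rules compute $d_2$;
- $C$ further false atoms with counts $(0,0)$;
- one true atom, with counts $(\tau,0)$.

If there is no solution, the theory $(0,1/\tau,-1/\tau)$ has loss $o(1)$. The learnt theory then has loss below $2^{-p}$, so it scores the true atom above $1/2$.

If there is a solution, let $(e_1,e_2)$ be its counts, so that $e_1-e_2\ge2\tau/3$. The learnt theory $w$ has loss at most $2$. Each of $(e_1,e_2)$, $(e_2,e_2)$ and $(0,0)$ occurs at $C$ false atoms, so each has score at most $0.1$ in magnitude. Hence $|w_0|\le0.1$ and $|w_1|\tau\le0.3$, and the true atom scores at most $0.4$.

One call to the learner thus decides the instance in time $N^{1+4/p+3\delta+o(1)}$. Rescale $\delta$. ∎
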